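# PARALLEL VARIABLE DISTRIBUTION WITH LINEARIZED INSEPARABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov [*SIAM J. Optim.*, 8 (1998), pp. 187–196] proved that parallel variable distribution (PVD) converges on any closed convex set if the secondary variables follow the projected gradient direction. He left open whether one may project onto a linearization of the constraints instead. We answer this question for smooth inequality constraints satisfying a Mangasarian–Fromovitz condition. With one coupling constraint the answer is positive. With two it is negative: for a linear objective and two ellipsoids, the iterates converge to nonstationary points from an open set of strictly feasible starting points, and this persists under small smooth convex perturbations. We then show that the same directions work for any number of inseparable, possibly nonconvex, constraints if the method starts at a strictly feasible point and spends part of each decrease on a step away from the boundary. With an arbitrarily small proximal term in the subproblems, every accumulation point is stationary for continuously differentiable data. Without that term, this holds along an explicit subsequence. For Hölder continuous gradients and a bounded level set, the iteration bound has the same order as that obtained with exact projections. Solodov's convergence theorem is a special case.

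**Key words.** parallel optimization, linearized constraints, nonconvex programming, iteration complexity, jamming

**AMS subject classifications.** 90C30, 49M27

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in C} f(x),\qquad C:=\{x\in X\mid g(x)\le 0\}, \tag{1.1}$$

where $X\subset\Re^n$ is closed and convex, and $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^m$ are continuously differentiable. The constraints in $X$ will be kept exactly, and those given by $g$ will be linearized. We allow $m=0$, in which case $C=X$.

In the PVD method of Ferris and Mangasarian [2], the vector $x$ is split into blocks $x_1,\dots,x_p$, one for each processor. Given a direction $h$, processor $l$ may change its own block freely, and may move every other block $x_t$ along $h_t$. Its displacement therefore lies in

$$V_l(h):=\{z\in\Re^n\mid z_t\in\operatorname{span}\{h_t\}\text{ for all }t\ne l\}.$$

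The unconstrained theory was developed in [2, 11, 3], and convex block-separable constraints were treated in [2]. For an arbitrary closed convex $C$ and a Hölder continuous $\nabla f$, Solodov [12, Theorem 2.1] proved that all accumulation points are stationary when the direction is the residual

$$r(x):=x-P_C[x-\nabla f(x)].$$

For nonlinear constraints, each evaluation of $r$ is a nonlinear program in all $n$ variables. Following a referee's suggestion, Solodov asked whether $C$ can be replaced by its linearization in this formula (see the discussion after Theorem 2.1 in [12]). This amounts to using

$$h(x):=P_{T(x)}[x-\nabla f(x)]-x,\qquad T(x):=\{y\in X\mid g(x)+g'(x)(y-x)\le0\}, \tag{1.2}$$

which costs one quadratic program when $X$ is polyhedral. We write $\Delta(x):=-\langle\nabla f(x),h(x)\rangle$, and call $x\in C$ *stationary* if $h(x)=0$.

We state the resulting method with an optional proximal term, a familiar device in parallel minimization [1]. The question in [12] concerns $\rho=0$.

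**ALGORITHM 1.1.** *Fix $\rho\ge0$ and $x^0\in C$. Given $x^i$, put $h^i:=h(x^i)$ and stop if $h^i=0$. Otherwise let $F_i(y):=f(y)+\frac\rho2\|y-x^i\|^2$ and proceed as follows.*

• **Parallelization:** *For $l=1,\dots,p$ find*

$$y^{i,l}\in\arg\min\{F_i(y)\mid y\in C,\ y-x^i\in V_l(h^i)\}. \tag{1.3}$$

• **Synchronization:** *Choose $y^i\in C$ with $F_i(y^i)\le\min_lF_i(y^{i,l})$, and set $x^{i+1}:=y^i$.*

As in [12], the subproblems are assumed to have solutions. We also assume the Mangasarian–Fromovitz condition throughout:

**(A)** *For each $x\in C$ there is $v$ with $x+v\in X$ and $g(x)+g'(x)v<0$.*

This is vacuous for $m=0$, and is Slater's condition for convex $g_j$. Under (A) we fix continuous maps $v:C\to\Re^n$ and $\sigma:C\to(0,\infty)$ such that

$$x+v(x)\in X,\qquad g_j(x)+\langle\nabla g_j(x),v(x)\rangle\le-\sigma(x),\quad j=1,\dots,m. \tag{1.4}$$

For $m=0$ take $v=0$. For convex constraints with a Slater point $\hat x$, take $v(x)=\hat x-x$ and $\sigma=-\max_jg_j(\hat x)$. In general one can use a subproblem of Pironneau–Polak type [8]: let $v(x)$ minimize

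$$\max_j\{g_j(x)+\langle\nabla g_j(x),v\rangle\}+\tfrac12\|v\|^2\quad\text{subject to }x+v\in X,$$

and let $-\sigma(x)$ be the value of the maximum at $v(x)$. A small positive multiple of the vector in (A) gives a negative objective value, so $\sigma(x)>0$. The minimizer is unique and locally bounded, and $x+v$ ranges over a fixed set, so $v$ and $\sigma$ are continuous.

A small example shows both the difficulty and a remedy. Take three scalar blocks and the problem

$$\min\ -x_3\quad\text{subject to}\quad\|x\|^2-x_1\le0,\quad\|x\|^2-x_2\le0.$$

At the origin $h=(0,0,1)$. Every processor must keep $x_1=0$ or $x_2=0$, so the origin is the only feasible point of each subproblem. Now move to $(\theta,\theta,0)$ with a small $\theta>0$. The direction is unchanged, but a step of length $\sqrt{\theta-2\theta^2}$ along it is feasible. Thus a small slack buys a much larger decrease. This suggests reinvesting part of each decrease in new slack.

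**ALGORITHM 1.2 (PVD with retreat).** *Fix $\rho\ge0$ and $x^0\in X$ with $g(x^0)<0$. Given $x^i$, apply the stopping test and compute $y^i$ as in Algorithm 1.1. Put $\delta_i:=f(x^i)-f(y^i)$.*

• **Retreat:** *Starting from $\theta=\min\{1,\delta_i/(1+\|v(y^i)\|)\}$, halve $\theta$ until $x^{i+1}:=y^i+\theta v(y^i)$ satisfies*

$$f(x^{i+1})\le f(y^i)+\tfrac12\delta_i,\qquad g_j(x^{i+1})\le-\tfrac12\theta\sigma(y^i),\quad j=1,\dots,m. \tag{1.5}$$

For convex constraints one may take $\hat x=x^0$. The retreat is then a convex combination of $y^i$ and the starting point, and the second test in (1.5) holds automatically.

Our main result, Theorem 2.1, concerns Algorithm 1.2. It contains [12, Theorem 2.1] as the case $m=0$, $\rho=0$. For $\rho>0$ it establishes stationarity of all accumulation points without projections onto $C$, without convexity of $C$, and without Hölder continuity. It also gives an iteration bound for Hölder data and a bounded level set. Theorem 2.2 gives a linear rate for convex constraints under an error bound. Theorems 2.3 and 3.1 settle the question of [12] as posed: Algorithm 1.1 works for one coupling constraint, and can fail in a stable way for two.

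The closest work on PVD is that of Sagastizábal and Solodov [9]. They treat nonconvex constraints that are block-separable, by a sequential quadratic programming scheme later modified in [4]. For inseparable constraints they assume convexity and approximate the projection onto $C$ to a controlled accuracy. We require neither separability nor convexity, and $-h(x)$ need not approximate $r(x)$ to any prescribed accuracy. Outside PVD, parallel methods for nonconvex constraints have been built on inner convex approximations [10].

Inward corrections are classical in serial methods. Herskovits [5] and Panier and Tits [7] bend the search direction into the feasible set. Zhang, Li, Pong, and Xu [14] linearize convex constraints and use a Slater point to retract an infeasible trial point. Our retreat is related to these devices, but it leaves the direction unchanged, acts on a point that is already feasible, and is sized by the decrease just obtained. Its analysis rests on the growth of successive decreases near a nonstationary point. Jamming of feasible direction methods goes back at least to Wolfe [13]. In section 3 it occurs although every constraint enters the direction and all subproblems are solved exactly.

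Our notation is as follows. Norms are Euclidean, $P_D$ is the projection onto a closed convex set $D$, and $d(\cdot,S)$ is the distance to $S$. Vector inequalities are componentwise, $g'$ is the Jacobian, and $\nabla_l$ is the gradient with respect to block $l$. The class $C^{1,\alpha}_L$, $\alpha\in(0,1]$, consists of the functions with $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\alpha$ on $\Re^n$. We abbreviate $\Delta(x^i)$ to $\Delta_i$.

## 2. Convergence of PVD algorithms with linearized constraints.

We first collect the properties of the direction (1.2).

**LEMMA 2.1.** *The map $h$ is continuous on $C$. For $x\in C$ and $y\in T(x)$,*

$$\|h(x)\|^2\le\Delta(x),\qquad\langle\nabla f(x),x-y\rangle\le\Delta(x)+\tfrac14\|x-y\|^2. \tag{2.1}$$

*If the $g_j$ are convex, then $\|r(x)\|^2\le\frac43\Delta(x)$.*

*Proof.* Among vectors with $x+h\in T(x)$, the vector $h=h(x)$ is characterized by

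$$\langle\nabla f(x)+h,\ y-x-h\rangle\ge0\quad\forall\,y\in T(x). \tag{2.2}$$

Taking $y=x$ gives the first inequality in (2.1). The second follows from (2.2) and $\langle h,y-x\rangle-\|h\|^2\le\frac14\|y-x\|^2$.

Let $x^k\to x$ in $C$. By (2.1), $\|h(x^k)\|\le\|\nabla f(x^k)\|$. Every accumulation point $\bar h$ of $\{h(x^k)\}$ satisfies $x+\bar h\in T(x)$. For $y\in T(x)$ and $\tau\in(0,1)$, (1.4) shows that $(1-\tau)y+\tau(x+v(x))\in T(x^k)$ for large $k$. Insert this point in (2.2) at $x^k$, pass to the limit, and let $\tau\to0$. This gives (2.2) for $\bar h$, so $\bar h=h(x)$.

For convex constraints, $C\subset T(x)$ and $\|r(x)\|^2\le\langle\nabla f(x),r(x)\rangle$. The last assertion follows by taking $y=x-r(x)$ in (2.1). □

The equation $h(x)=0$ says that $x$ minimizes $\langle\nabla f(x),\cdot\rangle$ over $T(x)$. Under (A), this is the Karush–Kuhn–Tucker condition for (1.1). If $h(x)\ne0$, then $(1-\tau)h(x)+\tau v(x)$ is a feasible descent direction for small $\tau>0$. For convex constraints, stationarity is therefore equivalent to the condition $r(x)=0$ used in [12].

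The next lemma bounds the slack created by a retreat.

**LEMMA 2.2.** *Let $Y\subset C$ be compact and let $\bar\delta>0$. There is $c_0>0$ such that, whenever $y^i\in Y$ and $0<\delta_i\le\bar\delta$, the retreat terminates, $x^{i+1}\in X$, and*

$$g_j(x^{i+1})\le-c_0\delta_i,\quad j=1,\dots,m. \tag{2.3}$$

*Proof.* Put $R:=\max_Y\|v\|$ and $\sigma_0:=\min_Y\sigma>0$. There is $\Gamma>0$ with $f(y+\theta v(y))\le f(y)+\Gamma\theta$ for all $y\in Y$ and $\theta\in[0,1]$. By (1.4) and uniform continuity of $g'$ on bounded sets, there is $\bar\theta\in(0,1]$ such that, for $y\in Y$ and $0<\theta\le\bar\theta$,

$$g_j(y+\theta v(y))\le(1-\theta)g_j(y)-\theta\sigma(y)+\tfrac12\theta\sigma_0\le-\tfrac12\theta\sigma(y).$$

Thus every $\theta\le\min\{\bar\theta,\delta_i/(2\Gamma)\}$ passes (1.5). The accepted value is at least

$$\min\Big\{\frac{\delta_i}{1+R},\frac{\bar\theta}2,\frac{\delta_i}{4\Gamma}\Big\}\ge\delta_i\min\Big\{\frac1{1+R},\frac{\bar\theta}{2\bar\delta},\frac1{4\Gamma}\Big\}.$$

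Now (2.3) follows from (1.5), and $x^{i+1}\in X$ by convexity. □

Suppose that $g(x^i)<0$ and $h^i\ne0$. Call $\eta\in(0,1]$ *admissible* if

$$x^i+\eta h^i\in C\quad\text{and}\quad F_i(x^i+\eta h^i)\le f(x^i)-\tfrac12\eta\Delta_i.$$

All small $\eta$ are admissible. Let $\eta_i$ be the largest admissible number among $1,\frac12,\frac14,\dots$. Since $h^i\in V_l(h^i)$ for every $l$,

$$F_i(y^i)\le F_i(x^i+\eta_ih^i). \tag{2.4}$$

Hence $\delta_i\ge\frac12\eta_i\Delta_i+\frac\rho2\|y^i-x^i\|^2>0$. By Lemma 2.2 and induction, Algorithm 1.2 is well defined and its iterates are strictly feasible. We record that

$$f(x^{i+1})\le f(x^i)-\tfrac12\delta_i,\qquad\|x^{i+1}-y^i\|\le\delta_i,\qquad\rho\|y^i-x^i\|^2\le2\delta_i, \tag{2.5}$$

and that

$$\delta_i\ge\tfrac14\eta^*\Delta_i\quad\text{whenever every }\eta\in(0,\eta^*]\text{ is admissible}. \tag{2.6}$$

We can now prove the main theorem.

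**THEOREM 2.1.** *Assume (A), let $f$ be bounded below on $C$, and let $\{x^i\}$ be an infinite sequence generated by Algorithm 1.2. Then $\{f(x^i)\}$ converges, and the following statements hold.*

(a) *If $\rho>0$ or $m=0$, every accumulation point of $\{x^i\}$ is stationary.*

(b) *For every $\rho\ge0$, the set $I:=\{i\ge1\mid\delta_i\le\delta_{i-1}\}$ is infinite, and every accumulation point of $\{x^i\}_{i\in I}$ is stationary.*

(c) *Let $\rho\ge0$ and $f,g_1,\dots,g_m\in C_L^{1,\alpha}$. If $m>0$, suppose that $\{x\in C\mid f(x)\le f(x^0)\}$ is bounded. Then there is $N$ such that, for every $\epsilon\in(0,1]$,*

$$\|h^i\|^2\le\Delta_i\le\epsilon^2\quad\text{for some }i\le N\epsilon^{-(1+\alpha)/\alpha}.$$

*If $m=0$, then also $r(x^i)\to0$.*

*Proof.* By (2.5), $\{f(x^i)\}$ converges and $\delta_i\to0$. Since $\delta_i>0$, the set $I$ is infinite.

Let $\bar x\in C$ be nonstationary. By Lemma 2.1 there are $a>0$ and $b\in(0,1]$ such that $\Delta\ge a$ on the compact set

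$$U:=\{x\in C\mid\|x-\bar x\|\le b\}.$$

We claim that, for all large $i$,

$$x^i\in U\quad\Longrightarrow\quad\delta_i\ge4\delta_{i-1}. \tag{2.7}$$

Take $c_0$ from Lemma 2.2 with $Y=\{x\in C\mid\|x-\bar x\|\le2\}$ and $\bar\delta=1$. The map $h$ is bounded on $U$, the gradients are uniformly continuous on bounded sets, and $g(x)+g'(x)h(x)\le0$. Hence there is $\bar\eta\in(0,\frac12]$ such that, for $x\in U$ and $0<\eta\le\bar\eta$,

$$\begin{aligned}f(x+\eta h(x))+\tfrac\rho2\eta^2\|h(x)\|^2&\le f(x)-\tfrac12\eta\Delta(x),\\ g_j(x+\eta h(x))&\le(1-\eta)g_j(x)+\tfrac1{32}c_0a\eta.\end{aligned} \tag{2.8}$$

Let $x^i\in U$, with $i$ so large that $\delta_{i-1}\le1$ and $\eta^*:=16\delta_{i-1}/a\le\bar\eta$. By (2.5), $y^{i-1}\in Y$, so $g_j(x^i)\le-c_0\delta_{i-1}$. For $0<\eta\le\eta^*$, (2.8) gives

$$g_j(x^i+\eta h^i)\le-\tfrac12c_0\delta_{i-1}+\tfrac1{32}c_0a\eta^*=0.$$

Also $x^i+\eta h^i\in X$, so all these $\eta$ are admissible. Now (2.6) gives $\delta_i\ge a\eta^*/4=4\delta_{i-1}$, which is (2.7). In particular, $x^i\notin U$ for large $i\in I$. This proves (b).

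To prove (a), suppose that $\bar x$ is an accumulation point. If $m=0$, every $\eta\le\bar\eta$ is admissible whenever $x^i\in U$. Then $\delta_i\ge a\bar\eta/4$ infinitely often, contradicting $\delta_i\to0$.

If $\rho>0$, then (2.5) gives $\|x^{i+1}-x^i\|\le K\sqrt{\delta_i}$ for large $i$, where $K:=1+\sqrt{2/\rho}$. Choose a large $i$ with $\|x^i-\bar x\|\le b/2$. By (2.7) and $\delta_j\to0$, the sequence cannot remain in $U$. Let $k>i$ be the first index with $x^k\notin U$. Applying (2.7) at the intermediate indices, we obtain

$$\frac b2\le\|x^k-x^i\|\le K\sum_{j=i}^{k-1}\sqrt{\delta_j}\le2K\sqrt{\delta_{k-1}}.$$

The right side tends to zero as $i\to\infty$. This contradiction proves (a).

For (c), put $\beta:=(1+\alpha)/\alpha$ and $\varphi_i:=\sqrt{\Delta_i}$, so that $\|h^i\|\le\varphi_i$. Suppose first that $m>0$. All $y^i$ lie in the compact level set, and $\{\delta_i\}$ is bounded. By Lemma 2.2 there is $c_0>0$ with

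$$s_i:=-\max_jg_j(x^i)\ge c_0\delta_{i-1}.$$

This includes $i=0$ if we define $\delta_{-1}:=s_0/c_0$. For $\eta\in(0,\frac12]$, Hölder continuity yields

$$\begin{aligned}F_i(x^i+\eta h^i)&\le f(x^i)-\eta\varphi_i^2+L(\eta\varphi_i)^{1+\alpha}+\tfrac\rho2\eta^2\varphi_i^2,\\ g_j(x^i+\eta h^i)&\le-\tfrac12s_i+L(\eta\varphi_i)^{1+\alpha}.\end{aligned}$$

Consequently, every positive $\eta$ not exceeding

$$\min\left\{\frac1{2+2\rho},\ \Big(\frac{\varphi_i^{1-\alpha}}{4L}\Big)^{1/\alpha},\ \frac1{\varphi_i}\Big(\frac{s_i}{2L}\Big)^{1/(1+\alpha)}\right\}$$

is admissible. By (2.6), there is $c\in(0,1]$, independent of $i$, such that

$$\delta_i\ge c\min\left\{\varphi_i^2,\ \varphi_i^\beta,\ \varphi_i\,\delta_{i-1}^{1/(1+\alpha)}\right\}. \tag{2.9}$$

If $m=0$, the same argument gives (2.9) without its third term. Then $\|r(x^i)\|=\|h^i\|\le\varphi_i\to0$, and (2.9) holds a fortiori with $\delta_{-1}:=1$.

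Put $c':=\min\{c^\beta,\delta_{-1}\}$, and suppose that $\varphi_i>\epsilon$ for all $i<k$. We show by induction that $\delta_i\ge c'\epsilon^\beta$ for $-1\le i<k$. This holds for $i=-1$. Since $\beta\ge2$, the first two terms in (2.9), multiplied by $c$, are at least $c\epsilon^\beta\ge c'\epsilon^\beta$. By the induction hypothesis, the third is at least

$$c\,\epsilon\,(c'\epsilon^\beta)^{1/(1+\alpha)}=c\,(c')^{1/(1+\alpha)}\epsilon^\beta\ge c'\epsilon^\beta.$$

This completes the induction. Summing the first inequality in (2.5) now gives

$$k\le\frac{2\,(f(x^0)-\inf_Cf)}{c'}\,\epsilon^{-\beta},$$

and (c) follows. □

For $m=0$ and $\rho=0$ we have $h=-r$, and the retreat does not move the point. Parts (a) and (c) then give all conclusions of [12, Theorem 2.1]. The exponent in (c) is the one implied by [12, (2.2)] for exact projections. By Lemma 2.1, for convex constraints the bound also applies to the true residual $r$, although $r$ is never computed.

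If $f$ and the $g_j$ are convex and $\{x^i\}$ is bounded, no proximal term is needed. Part (b) supplies one optimal accumulation point, and all accumulation points have the same objective value.

The subproblems enter the proof only through (2.4). Hence they may be solved inexactly, as in [12]. It is enough to return a feasible point that is as good, in terms of $F_i$, as the backtracking point $x^i+\eta_ih^i$.

We turn to linear convergence.

**THEOREM 2.2.** *Let the hypotheses of Theorem 2.1(c) hold with $\alpha=1$, and let the $g_j$ be convex. Suppose that $S:=\arg\min_Cf\ne\emptyset$ and that, for some $c_1,c_2>0$,*

$$\|r(x)\|\ge c_1d(x,S)\quad\text{for all }x\in C\text{ with }\|r(x)\|\le c_2. \tag{2.10}$$

*Then $f(x^i)$ converges Q-linearly to $f^*:=\min_Cf$, while $r(x^i)$ and $d(x^i,S)$ converge R-linearly to zero. If $\rho>0$, then $\{x^i\}$ converges R-linearly to a point of $S$.*

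*Proof.* Put $e_i:=f(x^i)-f^*$, so that $0<\delta_i\le e_i$. Let $x^*$ be a point of $S$ nearest to $x^i$. Since $x^*\in T(x^i)$, (2.1) gives

$$e_i\le\langle\nabla f(x^i),x^i-x^*\rangle+\tfrac L2\|x^i-x^*\|^2\le\Delta_i+\big(\tfrac L2+\tfrac14\big)d(x^i,S)^2.$$

If $\|r(x^i)\|\le c_2$, then $d(x^i,S)^2\le4\Delta_i/(3c_1^2)$ by (2.10) and Lemma 2.1. Otherwise $\Delta_i\ge3c_2^2/4$, while $e_i\le e_0$. Thus there is $K\ge1$ with $e_i\le K\Delta_i$ for all $i$.

Let $q_i:=\delta_i/e_i$. Dividing (2.9) by $e_i$ and using $e_i\le e_{i-1}$, we get

$$q_i\ge c\min\left\{1/K,\ \sqrt{q_{i-1}/K}\right\},\quad i\ge1.$$

By induction, $q_i\ge q:=\min\{q_0,c^2/K\}>0$. Hence $e_{i+1}\le(1-q/2)e_i$.

For $\eta=\min\{1,1/L\}$, convexity of $C$ and $\langle\nabla f(x^i),r(x^i)\rangle\ge\|r(x^i)\|^2$ imply

$$f^*\le f(x^i-\eta r(x^i))\le f(x^i)-\tfrac\eta2\|r(x^i)\|^2.$$

So $r(x^i)\to0$ R-linearly, and by (2.10) the same holds for $d(x^i,S)$. If $\rho>0$, then (2.5) gives $\|x^{i+1}-x^i\|\le e_i+\sqrt{2e_i/\rho}$. The right side decays geometrically, which proves the last assertion. □

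*Remark* 2.1. The estimate of $e_i$ follows the error bound approach of Luo and Tseng [6]. It removes the upper quadratic growth condition (2.5) of [12]. Theorem 2.2 also gives convergence of the iterates when $S$ is not a singleton, but only for $\rho>0$. It does not decide the question in [12, Remark 2.1], which concerns $\rho=0$.

We next determine when the retreat can be omitted. Call $x\in C$ *blocked* if there are no $l$ and $z\in V_l(h(x))$ with

$$x+z\in X,\qquad g(x)+g'(x)z<0. \tag{2.11}$$

**THEOREM 2.3.** *Assume (A), let $X=X_1\times\dots\times X_p$ be block-separable, and let $\rho\ge0$.*

(a) *Every accumulation point of Algorithm 1.1 is stationary or blocked.*

(b) *A point at which at most one $g_j$ vanishes is not blocked. In particular, if $m=1$, every accumulation point of Algorithm 1.1 is stationary.*

(c) *Let the $g_j$ be strictly convex, and let synchronization select the best of the points $y^{i,l}$. Then all accumulation points are stationary, for every starting point in $C$, if and only if all blocked points are stationary.*

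*Proof.* (a) Let $x^i\to\bar x$ along a subsequence, where $\bar x$ is neither stationary nor blocked. Take $l$ and $z$ as in (2.11) at $\bar x$, and write $z_t=\mu_th_t(\bar x)$ for $t\ne l$. For small $\tau>0$, the vector $e:=\frac12(1-\tau)h(\bar x)+\tau z$ satisfies

$$\bar x+e\in X,\qquad g(\bar x)+g'(\bar x)e<0,\qquad\langle\nabla f(\bar x),e\rangle<0, \tag{2.12}$$

and the numbers $\nu_t:=\frac12(1-\tau)+\tau\mu_t$ lie in $[0,1]$. Define

$$e^i_l:=\bar x_l+e_l-x^i_l,\qquad e^i_t:=\nu_th^i_t\quad(t\ne l).$$

Then $e^i\in V_l(h^i)$, and $x^i+e^i\in X$ because $X$ is a product. By Lemma 2.1, $e^i\to e$ along the subsequence.

By (2.12), we can fix $\eta\in(0,1]$ with

$$g(\bar x+\eta e)<0,\qquad f(\bar x+\eta e)+\tfrac\rho2\eta^2\|e\|^2<f(\bar x).$$

For large $i$ in the subsequence, $x^i+\eta e^i$ is feasible in (1.3), and $f(x^{i+1})\le F_i(x^i+\eta e^i)<f(\bar x)$. This is impossible, since $\{f(x^i)\}$ is nonincreasing and tends to $f(\bar x)$.

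(b) If $g(x)<0$, take $z=0$. If only $g_j$ vanishes at $x$, then $\sum_l\langle\nabla_lg_j(x),v_l(x)\rangle<0$ by (1.4). Choose $l$ whose term is negative. Then (2.11) holds with $z_l=\tau v_l(x)$ and $z_t=0$ for $t\ne l$, provided $\tau>0$ is small.

(c) Sufficiency follows from (a). If $y\in C$ and $y\ne x$, strict convexity gives $g(x)+g'(x)(y-x)<g(y)\le0$. Hence a blocked point $x$ is the only feasible point of each of its subproblems. Started at a nonstationary blocked point, the algorithm stays there. □

*Remark* 2.2. If one is willing to change the direction, the bending device of [5, 7] also repairs Algorithm 1.1, for any $m$, $X$, and $\rho\ge0$. At nonstationary $x$, replace $h(x)$ by

$$e(x):=(1-\tau)h(x)+\tau v(x),\qquad\tau:=\frac{\Delta(x)}{2\Delta(x)+2|\langle\nabla f(x),v(x)\rangle|}.$$

This map is continuous at nonstationary points and satisfies (2.12) there. The second paragraph of the proof of (a), with $e^i=e(x^i)$, shows that all accumulation points are stationary.

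## 3. Failure of convergence for two constraints.

The example in section 1 depends on a special starting point and on special data. We now show that neither a strictly feasible random start nor a small perturbation of the problem removes the difficulty.

Let $X=\Re^4$ and $p=2$, with blocks $x_1=(u_1,w_1)$ and $x_2=(u_2,w_2)$. Define

$$s(x):=u_1+u_2,\qquad t(x):=u_1-u_2,\qquad q:=s^2+100t^2+w_1^2+w_2^2,$$

and consider the data

$$f^\circ:=w_1+w_2-s,\qquad g_1^\circ:=q+w_1-2w_2,\qquad g_2^\circ:=q-2w_1+w_2. \tag{3.1}$$

We say that $(f,g)$ is *$\epsilon$-close* to (3.1) if $f,g_1,g_2$ are twice continuously differentiable, $g_1,g_2$ are convex, and $(f,g)-(f^\circ,g^\circ)$ has $C^2$ norm at most $\epsilon$ on the closed unit ball.

**THEOREM 3.1.** *Fix $\rho\ge0$. Let synchronization either select the better of $y^{i,1},y^{i,2}$, or minimize $F_i$ over the feasible part of their affine hull. There are $\epsilon_0>0$ and an open ball $B$ such that, for all data $\epsilon_0$-close to (3.1), we have $g<0$ on $B$, and Algorithm 1.1 converges to a nonstationary point from every $x^0\in B$.*

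*Proof.* We have $q(x)\ge\|x\|^2$. Thus $g_1^\circ+g_2^\circ\ge2-\sqrt2$ on the unit sphere, whereas $g_j^\circ(0,\frac14,0,\frac14)=-\frac18$. By convexity, all sufficiently close data satisfy Slater's condition and have $C$ inside the unit ball.

For $x$ in that ball, choose $\lambda_l(x)$ so that the function

$$\gamma_l:=\lambda_l(x)g_1+(1-\lambda_l(x))g_2,$$

with its coefficients frozen, satisfies $\partial\gamma_l/\partial w_l=0$ at $x$. This is possible because $\partial(g_1-g_2)/\partial w_l$ is close to $\pm3$. Put $\xi_l(x):=(\partial\gamma_l/\partial u_l)(x)$. For the data (3.1), $\lambda_1(0)=\frac23$, $\lambda_2(0)=\frac13$, and these functions are

$$\xi_1^\circ=2s+200t,\qquad\xi_2^\circ=2s-200t.$$

As the data tend to (3.1) in $C^2$, the $\xi_l$ tend to the $\xi_l^\circ$ in $C^1$.

Write $l'$ for the index other than $l$. Call $x$ *$\epsilon$-trapped with amplitude $A>0$* if, for some $l$,

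$$\xi_l(x)=-A,\quad0\le\xi_{l'}(x)\le\tfrac13A,\quad-\epsilon A^2\le g_j(x)\le0\ \ (j=1,2),\quad\|x\|+A\le\epsilon. \tag{3.2}$$

*Claim.* For all small $\epsilon$ and all $\epsilon$-close data, any successor $x^+$ of an $\epsilon$-trapped point $x$ is $\epsilon$-trapped, with

$$A^+\le\tfrac{19}{20}A,\qquad\|x^+-x\|\le\tfrac1{20}A. \tag{3.3}$$

Suppose not. Then there is a sequence of counterexamples with $\epsilon\to0$. We suppress its index and pass to subsequences freely. By the symmetry of (3.1), we may assume that $\xi_1(x)=-A$ and $\xi_2(x)/A\to\kappa\in[0,\frac13]$. Note that $x\to0$ and $A\to0$.

*Step* 1: *the direction.* Consider the linear system

$$h=-\nabla f(x)-g'(x)^\top\nu,\qquad g(x)+g'(x)h=0. \tag{3.4}$$

The gradients $\nabla g_1^\circ(0)=(0,1,0,-2)$ and $\nabla g_2^\circ(0)=(0,-2,0,1)$ are independent. Hence the solution of (3.4) tends to that of the limiting system, namely $h=(1,0,1,0)$ and $\nu=(1,1)$. Since $\nu$ is eventually positive, (3.4) gives the projection in (1.2). Thus $h=h(x)$ satisfies (3.4) and tends to $(1,0,1,0)$.

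This step uses only that $x\to0$ and that the data tend to (3.1). It therefore also shows that, for small $\epsilon$, no feasible point with $\|x\|\le\epsilon$ is stationary.

*Step* 2: *limits of feasible steps.* Let $z\in V_l(h)$ and $\|x+z\|\le1$. Write $z_{l'}=\mu h_{l'}$, so that $\mu=z_{u_{l'}}/h_{u_{l'}}=O(\|z\|)$. The vector $z-\mu h$ is supported in block $l$, and $\langle\nabla\gamma_l(x),h\rangle=-\gamma_l(x)$ by (3.4). Taylor's formula gives

$$\gamma_l(x+z)=(1-\mu)\gamma_l(x)+\xi_l(x)(z_{u_l}-\mu h_{u_l})+q(z)+o(1)\|z\|^2. \tag{3.5}$$

Here $\gamma_l(x)=o(A^2)$ by (3.2).

Suppose now that $x+z\in C$. Since $\lambda_l(x)\in(0,1)$, the left side of (3.5) is nonpositive. Hence $(1-o(1))\|z\|^2\le O(A)\|z\|+o(A^2)$, and so $z=O(A)$.

Let $\zeta$ be a limit of $z/A$. Since $h_{w_{l'}}\to0$, we have $\zeta_{w_{l'}}=0$. Dividing $g_j(x+z)\le0$ by $A$ gives $\langle\nabla g_j^\circ(0),\zeta\rangle\le0$ for both $j$, which forces $\zeta_{w_l}=0$. Dividing (3.5) by $A^2$, we obtain

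$$s(\zeta)^2+100t(\zeta)^2\le\begin{cases}t(\zeta),&l=1,\\ \kappa\,t(\zeta),&l=2.\end{cases} \tag{3.6}$$

For $l=1$ this implies $s(\zeta)\le\frac1{20}$, with equality only if $t(\zeta)=\frac1{200}$. For $l=2$ it implies $s(\zeta)\le\frac\kappa{20}\le\frac1{60}$. In both cases, the subproblem objective $F$ satisfies

$$(F(x+z)-f(x))/A\to-s(\zeta). \tag{3.7}$$

*Step* 3: *the solution of the first subproblem.* Let $\zeta=(a_1,0,a_2,0)$ satisfy (3.6) strictly for $l=1$. Define $z\in V_1(h)$ by

$$z_1=(Aa_1,\omega),\qquad z_2=(Aa_2/h_{u_2})\,h_2.$$

Uniformly for $|\omega|\le A$, we have $(g_1-g_2)(x+z)=3\omega+o(A)$. By the intermediate value theorem, some $\omega=o(A)$ makes $g_1$ and $g_2$ equal at $x+z$. Their common value is $\gamma_1(x+z)$, which is eventually negative by (3.5). Thus $\zeta$ is a limit of scaled feasible steps.

Such vectors have $s(\zeta)$ arbitrarily close to $\frac1{20}$. Let $y^1,y^2$ be the solutions of the two subproblems. From (3.6) and (3.7),

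$$(y^1-x)/A\to\zeta^*:=\big(\tfrac{11}{400},0,\tfrac9{400},0\big), \tag{3.8}$$

and eventually $F(y^1)<F(y^2)$.

*Step* 4: *synchronization.* Both constraints are eventually active at each $y^l$. Otherwise, the Fritz John conditions with respect to the free block $l$ would make $\nabla_lF(y^l)$ and $\nabla_lg_j(y^l)$ linearly dependent for some $j$. But the first vector tends to $(-1,1)$, and the second tends to $(0,1)$ or $(0,-2)$.

The convex function $g_1$ is strictly convex on the unit ball and vanishes at $y^1$ and $y^2$. So the feasible part of the line through these points is the segment joining them. On this segment, $\langle\nabla F,y^1-y^2\rangle/A$ converges uniformly to a number at most $-\frac1{20}+\frac1{60}<0$. Both synchronization rules therefore give $x^+=y^1$, and $g(x^+)=0$.

By (3.8) and the $C^1$ convergence of the $\xi_l$,

$$\frac{\xi_1(x^+)}A\to-1+\xi_1^\circ(\zeta^*)=\frac1{10},\qquad\frac{\xi_2(x^+)}A\to\kappa+\xi_2^\circ(\zeta^*)=\kappa-\frac9{10}.$$

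Put $A^+:=-\xi_2(x^+)$. The limit of $A^+/A$ lies in $[\frac{17}{30},\frac9{10}]$. The limit of $\xi_1(x^+)/A^+$ is positive and at most $\frac3{17}<\frac13$. Since $\|\zeta^*\|<\frac1{20}$, (3.3) eventually holds. It follows that $\|x^+\|+A^+\le\|x\|+A\le\epsilon$, so $x^+$ is $\epsilon$-trapped with $l=2$. This contradiction proves the claim.

Fix $\epsilon$ small enough for the claim and for the last assertion of Step 1. From any $\epsilon$-trapped starting point, the steps decay geometrically by (3.3). The iterates converge to a feasible point of norm at most $\epsilon$, which is nonstationary.

It remains to construct $B$. For the data (3.1) and a small $A>0$, choose $(u_1,u_2)=O(A)$ with $\xi_1^\circ=-A$ and $\xi_2^\circ=A/6$. Let $w_1=w_2=\omega$, where $\omega=O(A^2)$ is the smaller root of

$$s^2+100t^2+2\omega^2-\omega=-\tfrac12\epsilon A^2.$$

For small $A$, this point satisfies all inequalities in (3.2) strictly. With the amplitude taken to be $-\xi_1(x)$, they remain strict on a small ball $B$ around it, for all data that are $\epsilon_0$-close to (3.1) with a sufficiently small $\epsilon_0\le\epsilon$. □

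## 4. Concluding remarks.

Under the Mangasarian–Fromovitz condition, projection onto the linearized constraints gives valid PVD directions for one coupling inequality. For two inequalities it does not, even when the problem is convex and the subproblems are solved exactly. A retreat that gives up at most half of each decrease removes the obstruction for any number of smooth, possibly nonconvex, inequalities. For Hölder data and a bounded level set, it also preserves the order of the iteration bound.

For nonconvex problems with $m>0$, our proof that *all* accumulation points of Algorithm 1.2 are stationary uses $\rho>0$. For $\rho=0$ we have proved this only along the subsequence in Theorem 2.1(b), and we do not know whether that restriction is necessary.
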